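# A Bayes consistent K-means criterion for two normal clusters: Existence under homoscedasticity and impossibility under heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far the K-means criterion can be repaired for a mixture of two normal distributions without giving up hard assignments. For the homoscedastic case we construct a single function of the cluster sizes and Wilks' ratio whose population maximizer is exactly the Bayes partition. This holds in every dimension, for all mixing proportions and all positive separations. Any other function of the same quantities with this property must respect the strict order defined by ours. A K-means type iteration increases the criterion and, in the population, converges to the Bayes rule from every partition with a positive criterion value. For a fixed mixture, the sample maximizer has an expected misclassification rate (EMCR) within $O_p(1/N)$ of the Bayes value.

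For the univariate heteroscedastic case we prove a lower bound. Consider any nonempty open set of mixtures with nontrivial Bayes rules. There is an $\varepsilon_0>0$ such that every criterion based on the cluster sizes, means and variances, at some mixture in the set, rates a partition with excess EMCR at least $\varepsilon_0$ no lower than the Bayes partition.

*MSC:* 62H30; 62F12

*Keywords:* Bayes rule; Classification likelihood; Fisher consistency; K-means algorithm; Misclassification rate; Mixture model

## 1. Introduction

The K-means algorithm (MacQueen, 1967) judges a partition by its within-cluster sum of squares. The mixture model (MM) method fits a mixture by maximum likelihood and then applies the Bayes rule. Qiu and Tamhane (2007) compared the two for a pair of univariate normal clusters. Under homoscedasticity they found that, as the mixing proportions become unequal, the Bayes threshold moves toward the smaller cluster while the K-means threshold moves toward the larger one. The resulting gap in the expected misclassification rate (EMCR) persists in large samples.

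It is natural to try to close this gap by putting the cluster sizes into the criterion. The classification likelihood of Symons (1981) adds an entropy term to the determinant criterion of Friedman and Rubin (1967). However, classification likelihood methods are asymptotically biased when the clusters overlap (Marriott, 1975; Bryant and Williamson, 1978; Bryant, 1991). Serov et al. (2026) give recent bounds on the bias of hard assignment.

The same difficulty arises in image thresholding with the criteria of Otsu (1979) and of Kittler and Illingworth (1986), and Cho et al. (1989) proposed a truncation correction for the latter. On the positive side, Davis et al. (2021) showed that, for balanced mixtures, a hard-assignment likelihood attains the Bayes error exponent as the separation grows. We know of no criterion of this kind that has been shown to give the Bayes partition itself for unknown mixing proportions and arbitrary overlap.

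We show that such a criterion exists for two homoscedastic clusters and is essentially unique. It uses only the cluster sizes and the proportion of variance left within clusters. Thus the gap found by Qiu and Tamhane can be removed entirely, with no information beyond what univariate K-means already computes. Under heteroscedasticity no such criterion exists, even if it may use the two cluster variances and is designed for an arbitrarily small open set of parameters.

Our approach borrows from the integrability problem of consumer theory, in which one seeks a utility function that explains given choices (Samuelson, 1950). Integrability is locally automatic in two dimensions, and its failure in three produces cycles of preferences (Gale, 1960; Hurwicz and Richter, 1979). Here the given choices are the Bayes partitions. The work lies in showing that they are global maxima in the homoscedastic case, and that integrability does fail in the heteroscedastic case.

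Section 2 sets up the problem. Section 3 recalls the classical criteria and defines the new one. Sections 4 and 5 treat the homoscedastic and heteroscedastic cases, and Section 6 concludes.

## 2. Problem formulation and notation

Let $\boldsymbol X\in\mathbb R^m$ have density $\eta f_1+(1-\eta)f_2$, where $0<\eta<1$ and $f_k$ is the nonsingular $\mathrm N(\boldsymbol\mu_k,\boldsymbol\Sigma_k)$ density. A *rule* is a Borel set $A$ with $0<\Pr(A)<1$, and its clusters are $A$ and $A^c$. The Bayes rule is $A^*=\{\eta f_1>(1-\eta)f_2\}$. With the better of its two labelings, the EMCR of $A$ exceeds that of $A^*$ by

$$\mathcal E(A)=\min_{A'\in\{A,A^c\}}\int_{A'\triangle A^*}|\eta f_1-(1-\eta)f_2|.\tag{2.1}$$

A *criterion* is a real function of the proportions, means and covariance matrices of the two clusters that is unchanged when their labels are exchanged. No regularity is assumed. It is *Bayes consistent* at a mixture if its maximizers over all rules are exactly $A^*$ and its complement, up to null sets.

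Let $\boldsymbol T$ be the covariance matrix of $\boldsymbol X$, and let $\widetilde{\boldsymbol X}=\boldsymbol T^{-1/2}(\boldsymbol X-E\boldsymbol X)$. For a rule $A$ put

$$p=\Pr(A),\qquad \boldsymbol b=E[\widetilde{\boldsymbol X}1_A],\qquad L=\|\boldsymbol b\|.$$

If $\boldsymbol W$ is the pooled within-cluster covariance matrix, then Wilks' ratio is

$$|\boldsymbol W|/|\boldsymbol T|=1-L^2/\{p(1-p)\}.$$

Hence $(p,L)$ is affine invariant and lies in $\mathcal D=\{0<p<1,\ 0\le L<\sqrt{p(1-p)}\}$. The same definitions apply to the empirical distribution of $N$ independent observations. If $N\ge m+2$, then with probability one every split of the sample has $(p,L)\in\mathcal D$.

In the homoscedastic case we assume that $\boldsymbol\mu_1\ne\boldsymbol\mu_2$ and denote their Mahalanobis distance by $\delta$. We write

$$v=\eta(1-\eta),\quad \rho=1-2\eta,\quad \ell=\ln\frac{1-\eta}{\eta},\quad h=\ln(1+v\delta^2),$$

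and use $\theta=(\eta,h)\in(0,1)\times(0,\infty)$ as the parameter. After an orthogonal transformation,

$$\widetilde{\boldsymbol X}=(U,Z_2,\dots,Z_m)',\qquad U=e^{-h/2}\{\delta(Y-\eta)+Z\}.\tag{2.2}$$

Here $Y$ is Bernoulli($\eta$), the $Z$'s are $\mathrm N(0,1)$, and all are independent. The Bayes rule is $\{U>d\}$, where $d=e^{-h/2}(\ell/\delta+\rho\delta/2)$. Let $p^*(\theta)=\Pr(U>d)$.

Finally, let $M(p;\theta)$ be the maximum of $E[U1_A]$ over events of probability $p$. It is attained only by the event $\{U>c\}$ of that probability, and $\partial M/\partial p=c$. For a single normal distribution ($h=0$) it equals

$$\Lambda_0(p)=\phi(\Phi^{-1}(p)),$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. Reflection gives $M(p;1-\eta,h)=M(1-p;\eta,h)$.

## 3. Hard-assignment criteria

### 3.1. Classical criteria

The determinant criterion, which is the K-means criterion when $m=1$, maximizes $L^2/\{p(1-p)\}$. The criterion of Symons (1981) maximizes

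$$-\tfrac12\ln(|\boldsymbol W|/|\boldsymbol T|)+p\ln p+(1-p)\ln(1-p).\tag{3.1}$$

For $m=1$ and $b>0$, the K-means algorithm cuts the standardized data at $L(1-2p)/\{2p(1-p)\}$, the midpoint of the cluster means. This is the slope of the level curve of its criterion through $(p,L)$. We keep this form of the algorithm and change the level curves.

### 3.2. The new criterion

For real $t$ define

$$y=\Phi(\delta/2-t)-\Phi(-\delta/2-t),\qquad f=\eta\phi(t-\delta/2)+(1-\eta)\phi(t+\delta/2).\tag{3.2}$$

Let $\kappa$ be the value of $\delta f/y$ at $t=\ell/\delta$. For $\lambda>0$, let $h_\lambda(\eta)$ solve

$$\frac{\mathrm dh}{\mathrm d\eta}=G(\eta,h):=\frac{2(\ell-\kappa\sinh\ell)}{1-\kappa},\qquad h(\tfrac12)=\ln(1+\lambda^2/4).\tag{3.3}$$

Its graph $\Gamma_\lambda$ is a curve of mixtures through the balanced mixture with separation $\lambda$. Let $\theta_\lambda(p)$ be the point of $\Gamma_\lambda$ at which $p^*=p$, and put $\Lambda_\lambda(p)=M(p;\theta_\lambda(p))$. The criterion is

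$$J(p,L)=\begin{cases}\lambda&\text{if }L=\Lambda_\lambda(p),\ \lambda>0,\\ 0&\text{if }L\le\Lambda_0(p).\end{cases}\tag{3.4}$$

Proposition 1 shows that this defines $J$ on all of $\mathcal D$. The function involves no unknown parameter and does not depend on $m$. We also write $J(A)$ for its value at a rule.

Starting from a rule with $J(A)>0$, the algorithm repeats two steps.

*Step 1:* Compute $p$, $\boldsymbol b$, $L$ and $\lambda=J(p,L)$.

*Step 2:* Replace $A$ by $A^+=\{\boldsymbol u'\widetilde{\boldsymbol x}>c\}$, where $\boldsymbol u=\boldsymbol b/L$ and $c=\Lambda_\lambda'(p)$.

**Remark 1.** If $\kappa$ is replaced by zero, the solutions of (3.3) become the level curves of $h/2+\eta\ln\eta+(1-\eta)\ln(1-\eta)$. This is (3.1) evaluated at the true labels. Thus $\kappa$ supplies a correction for overlap.

## 4. Normal homoscedastic mixtures with two clusters

### 4.1. Level curves of the criterion

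Put $g_s(w)=\exp(sw-\delta^2w^2/2)$ and $I(s)=\int_{-1/2}^{1/2}g_s(w)\,\mathrm dw$. With $s=\delta t$, the quantities in (3.2) are

$$y=\delta\phi(t)I(s),\qquad f=\phi(t)\{\eta g_s(\tfrac12)+(1-\eta)g_s(-\tfrac12)\}.$$

At $s=\ell$ both terms in braces equal $\sqrt v\,e^{-\delta^2/8}$. Since $I(\ell)>e^{-\delta^2/8}$, it follows that $0<\kappa<2\sqrt v\le1$.

Let $\xi$ and $\nu$ be the mean and variance of the density $g_\ell/I(\ell)$ on $[-\frac12,\frac12]$. Integrating the derivatives of $g_\ell(w)$ and $wg_\ell(w)$ gives

$$\ell-\delta^2\xi=\frac{\kappa\rho}{2v},\qquad 1+\ell\xi-\delta^2(\nu+\xi^2)=\frac{\kappa}{4v}.\tag{4.1}$$

As $\rho/(2v)=\sinh\ell$, the first identity shows that $G=2\delta^2\xi/(1-\kappa)$. Subtracting $\rho/2$ times the first identity from the second, and using $\rho^2=1-4v$, we get

$$1-\kappa-\rho\ell/2+\ell\xi=\delta^2(\nu+\xi^2-\rho\xi/2).\tag{4.2}$$

Subtracting $\xi$ times the first identity instead gives

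$$v(1-\kappa)/\kappa=v\delta^2\nu/\kappa+\rho^2/4-\rho\xi/2.\tag{4.3}$$

We need three lemmas. The first is a classical form of the rule of signs (see Karlin, 1968).

**Lemma 1.** *Let $\mu$ be a signed measure with $\int e^{sw}\,\mathrm d|\mu|(w)<\infty$ for all $s$. Suppose that $P$ is a polynomial of degree $k$ with only real roots, and that $P\mu$ is a nonzero nonnegative measure. Then $\int e^{sw}\,\mathrm d\mu(w)$ has at most $k$ real zeros, counted with multiplicity.*

**Proof.** By Rolle's theorem, an operator $\mathrm d/\mathrm ds-w_j$ lowers the number of zeros by at most one. Applying $P(\mathrm d/\mathrm ds)$ produces a positive function. □

**Lemma 2.** *The solution $h_\lambda$ exists on $(0,1)$, is symmetric about $\frac12$, and satisfies*

$$\inf_\eta h_\lambda(\eta)>0,\qquad 0\le\ln(1+\lambda^2/4)-h_\lambda(\eta)\le2\ln2,\qquad \partial h_\lambda/\partial\lambda>0.$$

*Every $\theta$ lies on exactly one curve $\Gamma_\lambda$.*

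**Proof.** The function $G$ is smooth and $G(1-\eta,h)=-G(\eta,h)$, so it suffices to consider $\eta<\frac12$. There $\xi>0$ and $\sinh\ell>\ell$, whence $0<G<2\ell$. Also $\int_0^{1/2}2\ell\,\mathrm d\eta=2\ln2$.

For bounded $h$ and $\eta$ in a compact subset of $(0,\frac12)$, we have $G\le\delta^2/(1-2\sqrt v)=O(h)$. Hence a solution cannot reach $h=0$ at an interior value of $\eta$. The standard existence, uniqueness and smooth dependence theorems now give every assertion except the positive infimum.

Let a dot denote $\mathrm d/\mathrm d\ell$ along $\Gamma_\lambda$, and put $\gamma=\dot\delta/\delta$. Then $\dot\eta=-v$, $\dot h=-vG$ and $e^h\dot h=v\delta^2(2\gamma-\rho)$. By (4.1),

$$(1-\kappa)\gamma=(1-\kappa)\rho/2-(1+v\delta^2)\xi=\rho/2-v\ell-\xi.\tag{4.4}$$

For $\ell>0$ we have

$$\xi\le\tfrac12\coth(\ell/2)-1/\ell\qquad\text{and}\qquad\xi\le\ell/\delta^2.$$

The second bound follows from (4.1). For the first, $\xi$ is the mean of $|w|\tanh(\ell|w|)$, which increases with $|w|$. The weight $e^{-\delta^2w^2/2}$ decreases with $|w|$, so $\xi$ is at most its value at $\delta=0$, which is the stated bound.

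Now let $\ell\to\infty$. The first bound and (4.4) give $\gamma\ge1/\ell-O(\ell e^{-\ell})$, so $\delta/\ell$ is bounded away from zero. The second bound then gives $\xi\to0$. Thus $\gamma\ge\frac14$ eventually, and consequently $\xi=O(\ell e^{-\ell/2})$. Using (4.4) once more, $\gamma\ge\frac12-O(\ell e^{-\ell/2})$. Therefore $\delta^2e^{-\ell}$, and with it $v\delta^2$, is bounded away from zero. □

For fixed $\theta$ define

$$\alpha(s)=I(s)-\eta g_s(\tfrac12)-(1-\eta)g_s(-\tfrac12),\qquad\beta(s)=\int_{-1/2}^{1/2}wg_s(w)\,\mathrm dw.$$

Note that $\alpha(0)>0$ and that $\beta(s)$ has the sign of $s$. Also $\alpha(\ell)=(1-\kappa)I(\ell)$ and $\beta(\ell)=\xi I(\ell)$.

**Lemma 3.** (a) *Let $X_0=\delta(Y-\frac12)+Z$, let $t$ satisfy $\Pr(X_0>t)=p$, and put $s=\delta t$. For fixed $p$,*

$$\mathrm dM=\tfrac12e^{-h/2}\phi(t)\{\alpha(s)\,\mathrm dh-2\delta^2\beta(s)\,\mathrm d\eta\}.\tag{4.5}$$

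*When $p=p^*(\theta)$, that is, when $s=\ell$, this is a positive multiple of $\mathrm dh-G\,\mathrm d\eta$.*

(b) *If $\eta<\frac12$, the only zero of $D(s)=G\alpha(s)-2\delta^2\beta(s)$ in $[0,\infty)$ is $s=\ell$.*

(c) *For every $\theta$ we have $\kappa(\nu+\xi^2)<\nu$.*

**Proof.** (a) Put $M_0=e^{h/2}M$. Then

$$M_0=v\delta y+f=\min_{x}\{E(X_0-x)_++xp\}-pEX_0.$$

The minimum is at $x=t$, so $t$ may be held fixed when differentiating the last expression. This gives $\partial M_0/\partial\delta=vy$. Integrating by parts with the antiderivative $x-\rho\delta/2$ of 1, it also gives

$$\frac{\partial M_0}{\partial\eta}=\int_{-\delta/2}^{\delta/2}\Phi(x-t)\,\mathrm dx-\delta p=\frac{\rho\delta y}{2}-\delta^2\phi(t)\beta(s).$$

Since $e^h\mathrm dh=\rho\delta^2\mathrm d\eta+2v\delta\,\mathrm d\delta$, we obtain

$$e^{h/2}\mathrm dM=\mathrm dM_0-\tfrac12M_0\,\mathrm dh=\tfrac12(y/\delta-f)\,\mathrm dh-\delta^2\phi(t)\beta(s)\,\mathrm d\eta.$$

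This is (4.5).

(b) The function $D$ is the transform of a measure with density $(G-2\delta^2w)e^{-\delta^2w^2/2}$ on $(-\frac12,\frac12)$ and negative atoms at $\pm\frac12$. Apply Lemma 1 with $P(w)=(w+\frac12)(w_0-w)$, where $w_0=\min\{G/(2\delta^2),\frac12\}$. It shows that $D$ has at most two zeros.

We have $D(0)>0$, while $D(s)<0$ for large negative $s$ because the atom at $-\frac12$ dominates. So one zero is negative. The other is $\ell$, and it is simple.

(c) For $\eta<\frac12$, the proof of (b) shows that

$$0>D'(\ell)=I(\ell)\{G\xi-2\delta^2(\nu+\xi^2)\}=\frac{2\delta^2I(\ell)}{1-\kappa}\{\kappa(\nu+\xi^2)-\nu\}.$$

The case $\eta>\frac12$ is symmetric. For $\eta=\frac12$ we have $\xi=0$, and the claim is $\kappa<1$. □

**Proposition 1.** *For $\lambda>0$ and $0<p<1$, the point $\theta_\lambda(p)$ exists, is unique, and depends smoothly on $(\lambda,p)$. Moreover:*

(a) *$\Lambda_\lambda$ is symmetric about $\frac12$ and strictly concave, and $\Lambda_\lambda'(p)$ is the Bayes threshold $d$ of $\theta_\lambda(p)$.*

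(b) *$\partial\Lambda_\lambda/\partial\lambda>0$, and $\Lambda_\lambda(p)$ increases from $\Lambda_0(p)$ to $\sqrt{p(1-p)}$ as $\lambda$ goes from $0$ to $\infty$.*

(c) *$\inf_p\Lambda_\lambda^2(p)/\{p(1-p)\}>0$.*

*Hence $J$ is well defined and continuous on $\mathcal D$, and smooth where it is positive.*

**Proof.** Take $t=\ell/\delta$, so that $\dot t=(1-\ell\gamma)/\delta$, and put

$$B=\nu+(\rho/2-\xi)^2+vt^2>0.$$

By (4.2) and (4.4),

$$(1-\kappa)(1-\ell\gamma)=\delta^2(\nu+\xi^2-\rho\xi/2+vt^2).$$

At the Bayes threshold, the partial derivatives of $\Pr(X_0>t)$ in $\eta$, $\delta$ and $t$ are $y$, $0$ and $-f$. Using $y=\delta f/\kappa$ and (4.3), we find

$$-\dot p^*=vy+f\dot t=\frac{\delta f}{1-\kappa}\left(B+\frac{v\delta^2\nu}{\kappa}\right)>0.\tag{4.6}$$

Also $p^*\le2\eta$, since $(1-\eta)f_2<\eta f_1$ on $A^*$. Similarly $1-p^*\le2(1-\eta)$. Thus $p^*$ maps $\Gamma_\lambda$ one-to-one onto $(0,1)$, and $\theta_\lambda(p)$ is smooth by the implicit function theorem. Symmetry follows by reflection. Lemma 3(a) gives $\Lambda_\lambda'=d$ and, together with Lemma 2, $\partial\Lambda_\lambda/\partial\lambda>0$.

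Next, differentiate $d=e^{-h/2}(t+\rho\delta/2)$ and apply (4.4) and (4.2):

$$\begin{aligned}e^{h/2}\dot d&=\frac{1-\ell\gamma}{\delta}+v\delta+\frac{\rho\delta\gamma}{2}+\left(t+\frac{\rho\delta}2\right)\frac{v\delta^2\xi}{1-\kappa}\\&=\frac{\delta}{1-\kappa}\left\{B+v\left(1-\kappa-\frac{\rho\ell}2+\ell\xi+\frac{\rho\delta^2\xi}2\right)\right\}\\&=\frac{\delta}{1-\kappa}\{B+v\delta^2(\nu+\xi^2)\}>0.\end{aligned}\tag{4.7}$$

Hence $\Lambda_\lambda''=\dot d/\dot p^*<0$, which proves (a).

As $\lambda\to0$, we have $h_\lambda\to0$ uniformly. Then $U-Z\to0$ in mean square, so $\Lambda_\lambda(p)\to\Lambda_0(p)$. As $\lambda\to\infty$, both $h_\lambda$ and $\delta$ tend to infinity uniformly. Then $U-(Y-\eta)/\sqrt v$ and $1_{A^*}-Y$ tend to zero in mean square. Thus $\eta\to p$ and $\Lambda_\lambda(p)\to\sqrt{p(1-p)}$, which proves (b).

For (c), the inequalities $M\ge e^{-h/2}v\delta y$ and $p^*\le2\eta$ give

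$$\Lambda_\lambda^2(p^*)/p^*\ge\tfrac12(1-\eta)(1-e^{-h})y^2.$$

As $\eta\to0$ along $\Gamma_\lambda$, Lemma 2 keeps $h$ away from zero. So $\delta\to\infty$, $\ell/\delta\to0$ and $y\to1$. Symmetry and continuity finish the proof. □

### 4.2. Bayes consistency and uniqueness

Equation (3.3) only makes the Bayes rule a stationary point of $J$. The next lemma is the global statement that we need.

**Lemma 4.** *If $\lambda>0$ and $0\le h\le h_\lambda(\eta)$, then $M(p;\eta,h)\le\Lambda_\lambda(p)$ for every $p\in(0,1)$. Equality holds only if $(\eta,h)=\theta_\lambda(p)$.*

**Proof.** Fix $p$ and maximize $M(p;\cdot)$ over the stated region. By (2.2),

$$M(p;\theta)\le e^{-h/2}\{\Lambda_0(p)+v\delta\}\le\Lambda_0(p)+\sqrt{vh}.$$

In the region $h$ is bounded, and the value $\Lambda_\lambda(p)>\Lambda_0(p)$ is taken. Hence the maximum is attained at a point with $0<\eta<1$ and $h>0$.

Since $\alpha$ and $\beta$ have no common zero, (4.5) excludes an interior maximum. A maximizer therefore lies on $\Gamma_\lambda$ and satisfies

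$$\alpha(s)\ge0,\qquad G\alpha(s)=2\delta^2\beta(s).$$

If $\eta<\frac12$, these conditions give $\beta(s)\ge0$. Hence $s\ge0$, and $s=\ell$ by Lemma 3(b). The case $\eta>\frac12$ follows by reflection. If $\eta=\frac12$, then $G=0$ and $s=0=\ell$. In each case $p=p^*(\theta)$, so the maximizer is $\theta_\lambda(p)$. □

**Proposition 2.** *The criterion $J$ is Bayes consistent at every homoscedastic mixture of two normal distributions with distinct means, in every dimension.*

**Proof.** Let $\theta\in\Gamma_\lambda$, so that $J(A^*)=\lambda$. A rule with $L=0$ has $J=0$. For any other rule put $\boldsymbol u=\boldsymbol b/L$. Passing to the complement if necessary, assume that $u_1\ge0$ in the coordinates (2.2).

The projection $\boldsymbol u'\widetilde{\boldsymbol X}$ is a standardized mixture with parameter $(\eta,h_{\boldsymbol u})$, where

$$1-e^{-h_{\boldsymbol u}}=u_1^2(1-e^{-h}).\tag{4.8}$$

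Thus $h_{\boldsymbol u}\le h$, and Lemma 4 gives

$$L=E[\boldsymbol u'\widetilde{\boldsymbol X}1_A]\le M(p;\eta,h_{\boldsymbol u})\le\Lambda_\lambda(p).$$

So $J(A)\le\lambda$. Equality requires $u_1=1$, $p=p^*(\theta)$ and $A=\{U>d\}$ up to a null set. □

**Proposition 3.** *Let $F(p,L)$ be a criterion that is Bayes consistent at every univariate homoscedastic mixture of two normal distributions with distinct means. Then $J(z)>J(z')$ implies $F(z)>F(z')$ for all $z,z'\in\mathcal D$. If $F$ is continuous, then on $\{J>0\}$ it is a strictly increasing function of $J$.*

**Proof.** Under $\theta$, every $(p,L)$ with $0\le L\le M(p;\theta)$ belongs to some rule. To see this, slide an interval of probability $p$ from the upper tail to the lower tail.

First suppose that $J(z')>0$. Choose points $z_i=(p_i,\Lambda_{\lambda_i}(p_i))$ with $z_0=z$ and $z_n=z'$, such that the pairs $(p_i,\lambda_i)$ are equally spaced on a line segment. Put $\theta_i=\theta_{\lambda_i}(p_i)$.

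The functions $M(\cdot\,;\theta_i)$ and $\Lambda_{\lambda_i}$ have the same value and slope at $p_i$. By Proposition 1(b), for large $n$ and all $i$,

$$M(p_{i+1};\theta_i)=\Lambda_{\lambda_i}(p_{i+1})+O(n^{-2})>\Lambda_{\lambda_{i+1}}(p_{i+1}).$$

So under $\theta_i$ the point $z_i$ belongs to the Bayes rule and $z_{i+1}$ belongs to a non-Bayes rule. Hence $F(z_0)>F(z_1)>\dots>F(z_n)$.

If $z'=(p',L')$ has $J(z')=0$, end the chain at $(p',\Lambda_\lambda(p'))$ with $0<\lambda<J(z)$. The point $z'$ belongs to a non-Bayes rule under $\theta_\lambda(p')$, so one more step reaches it.

Finally, let $F$ be continuous and $J(z)=J(z')>0$. Increase the $L$-coordinate of either point slightly and take limits. This gives $F(z)=F(z')$. □

### 4.3. Convergence of the algorithm

**Lemma 5.** *If $\theta_1\ne\theta_2$, there is no $p\in(0,1)$ at which $M(\cdot\,;\theta_1)$ and $M(\cdot\,;\theta_2)$ have both the same value and the same slope.*

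**Proof.** Let $U_1,U_2$ be the two standardized mixtures, and put

$$\Delta(x)=E(U_1-x)_+-E(U_2-x)_+.$$

Then $\Delta''$ is the difference of their densities. Let $\sigma^2$ be the smaller of their component variances. Up to sign, $\Delta''$ is the convolution of the $\mathrm N(0,\sigma^2)$ density with $\mu_+-\mu_-$. Here $\mu_\pm$ are probability measures with mean zero, and $\mu_-$ is carried by two points $w_1,w_2$.

The measure $\mu_+$ is not carried by these points, since otherwise $\theta_1=\theta_2$. Factor $e^{-x^2/(2\sigma^2)}$ out of the convolution and apply Lemma 1 with $P(w)=(w-w_1)^2(w-w_2)^2$. It follows that $\Delta''$ has at most four zeros, counted with multiplicity.

A common value and a common slope $c$ would give $\Delta(c)=\Delta'(c)=0$. Equality of the variances gives $\int\Delta=0$, so the analytic function $\Delta$ also changes sign. It would then have at least three zeros with multiplicity. Since $\Delta$ and $\Delta'$ vanish at $\pm\infty$, Rolle's theorem would give five zeros of $\Delta''$, a contradiction. □

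**Proposition 4.** *Suppose that $J(A)>0$.*

(a) *In a population or a sample, $J(A^+)\ge J(A)$, with equality only if $A^+=A$ up to a null set. In particular, the sample algorithm stops after finitely many steps.*

(b) *For a mixture as in Proposition 2, the population iterates $A_k$ started at $A$ satisfy $\mathcal E(A_k)\to0$.*

**Proof.** (a) The set $A^+$ maximizes $E[(\boldsymbol u'\widetilde{\boldsymbol X}-c)1_{A'}]$ over all $A'$. Hence

$$L^+\ge E[\boldsymbol u'\widetilde{\boldsymbol X}1_{A^+}]\ge\Lambda_\lambda(p)+\Lambda_\lambda'(p)(p^+-p).$$

By strict concavity the right side is positive at $p^+=0$ and $p^+=1$, where $L^+$ would vanish. So $0<p^+<1$, and concavity gives $L^+\ge\Lambda_\lambda(p^+)$. Equality forces $p^+=p$ and $A^+\subset A$ up to a null set, so the two sets agree.

(b) We first identify the fixed points. Let $A=A^+$ with $J(A)=\lambda>0$, and assume as before that $u_1\ge0$. Since $L>\Lambda_0(p)$, we have $u_1>0$. The functions $M(\cdot\,;\eta,h_{\boldsymbol u})$ and $M(\cdot\,;\theta_\lambda(p))$ both have value $L$ and slope $c$ at $p$. By Lemma 5 their parameters coincide. Thus $c$ is the Bayes threshold of $\boldsymbol u'\widetilde{\boldsymbol X}$.

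For unit vectors $\boldsymbol a$ near $\boldsymbol u$ we have $M(p;\eta,h_{\boldsymbol a})\ge\boldsymbol a'\boldsymbol b$, with equality at $\boldsymbol a=\boldsymbol u$. As $\boldsymbol b$ is parallel to $\boldsymbol u$, the left side has zero gradient on the sphere at $\boldsymbol u$. But $\partial M/\partial h>0$ at a Bayes threshold, by Lemma 3(a). So (4.8) forces $u_1=1$, and $A$ is the Bayes rule.

Hölder's inequality, applied to a rule and to its complement, gives

$$L^2\le\min(p,1-p)^{3/2}\,(E\|\widetilde{\boldsymbol X}\|^4)^{1/2}.\tag{4.9}$$

With Proposition 1(c), this keeps the proportions $p_k$ of the iterates away from 0 and 1. By (a) and Proposition 2, $J(A_k)$ increases to a finite limit.

The half-spaces $A_k$, $k\ge1$, therefore lie in a compact family on which $J$ and the update are continuous. Any limit point $A_\infty$ satisfies $J(A_\infty^+)=J(A_\infty)$. It is thus a fixed point, and so it is the Bayes partition. □

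### 4.4. EMCR of the sample maximizer

If a split maximizes the sample criterion and has $J>0$, then by Proposition 4(a) it is cut out by the half-space of Step 2. Denote this half-space by $\widehat A_N$.

**Proposition 5.** *For a fixed mixture as in Proposition 2, the maximum of $J$ over all splits of the sample is positive with probability tending to one, and $\mathcal E(\widehat A_N)=O_p(1/N)$.*

**Proof.** By affine invariance, assume that $\boldsymbol X$ has the form (2.2), with $\theta\in\Gamma_\lambda$. For $z=(p,\boldsymbol b)$ with $J>0$, let $\Psi(z)$ and $\Psi_N(z)$ be the values of $(p,\boldsymbol b)$ after one population step and one sample step.

The functions $1_H$ and $x_j1_H$, with $H$ a half-space, form VC classes with square integrable envelopes. Their sample means therefore converge uniformly at the rate $N^{-1/2}$ (van der Vaart, 1998, Chapter 19). The sample mean and covariance matrix converge at the same rate. The population moments of a half-space are smooth in $(\boldsymbol u,c)$, with derivatives that decay at a Gaussian rate in $c$. Consequently

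$$\sup_z\|\Psi_N(z)-\Psi(z)\|=O_p(N^{-1/2}).\tag{4.10}$$

Let $\widehat z$ belong to a sample maximizer. The sample criterion of $A^*$ tends to $\lambda$, so $J(\widehat z)\ge\lambda-o_p(1)$. With probability tending to one, it follows that $\widehat z=\Psi_N(\widehat z)$. By Proposition 1(c) and the sample version of (4.9), $\widehat p$ also lies in a fixed compact subinterval of $(0,1)$.

Now (4.10) and the continuity of $J$ give $J(\Psi(\widehat z))\to\lambda$ in probability. By Proposition 2 and compactness, after relabeling, $\widehat z$ converges in probability to the Bayes value $z^*$.

We next show that 1 is not an eigenvalue of the Jacobian of $\Psi$ at $z^*$. Its nonzero eigenvalues are those of the Jacobian of the update of $(\boldsymbol u,c)$. Take $t=\ell/\delta$, so that the density of $U$ at $d$ is $e^{h/2}f$.

A small rotation of $\boldsymbol u$ changes $p$, $L$ and the updated threshold only to second order. It rotates the updated direction by the factor

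$$\frac{e^{h/2}f}{L}=\frac{1+v\delta^2}{1+v\delta^2/\kappa}<1.$$

A small change in $c$ leaves the direction unchanged, and changes $J$ only to second order. By (4.6), (4.7) and Lemma 3(c), it changes the updated threshold by the factor

$$-e^{h/2}f\,\Lambda_\lambda''(p^*)=\frac{B+v\delta^2(\nu+\xi^2)}{B+v\delta^2\nu/\kappa}<1.$$

Thus $z-\Psi(z)$ has a nonsingular derivative at $z^*$, and (4.10) gives $\widehat z-z^*=O_p(N^{-1/2})$. The coefficients of $\widehat A_N$ converge at the same rate. The EMCR is a smooth function of these coefficients with a minimum at the Bayes rule, which proves the result. □

**Remark 2.** The order $1/N$ is the same as for the MM method (O'Neill, 1978). No lower bound on the cluster sizes has to be imposed. For $m=1$, a maximizer is found by sorting the data and evaluating $J$ at the $N-1$ cuts.

## 5. Univariate normal heteroscedastic mixtures with two clusters

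Let $\mathcal H$ be the set of $(\eta,\mu_1,\mu_2,\sigma_1,\sigma_2)$ with $\sigma_1<\sigma_2$ for which $A^*$ is a nonempty interval $(d_1,d_2)$. In the notation of Qiu and Tamhane (2007), this is the range $\eta>\eta^*$. For smaller $\eta$ the Bayes rule does not split the population.

### 5.1. Failure of integrability

Let $\mathcal H_0\subset\mathcal H$ consist of the mixtures with mean 0 and variance 1. It is a connected analytic manifold with coordinates $(\mu_2-\mu_1)/\sigma_1\in\mathbb R$, $\sigma_2/\sigma_1>1$ and $\eta\in(\eta^*,1)$. In this section $\theta$ denotes a point of $\mathcal H_0$ and $f_\theta$ its density.

On $\mathcal H_0$, any criterion is a function of

$$\boldsymbol z(A)=E[(1,X,X^2)'1_A].$$

Let $\boldsymbol z^*(\theta)=\boldsymbol z(A^*)$. Let $\boldsymbol q(\theta)$ be the coefficient vector of the quadratic

$$Q_\theta(x)=\ln\frac{\eta f_1(x)}{(1-\eta)f_2(x)}.$$

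Since $Q_\theta$ vanishes at $d_1$ and $d_2$, we have the analytic differential form

$$\omega=\boldsymbol q'\,\mathrm d\boldsymbol z^*=\int_{d_1}^{d_2}Q_\theta(x)\,\{\mathrm d_\theta f_\theta(x)\}\,\mathrm dx.\tag{5.1}$$

It plays the role that $\mathrm dh-G\,\mathrm d\eta$ played in Section 4.

**Lemma 6.** *The form $\omega\wedge\mathrm d\omega$ is nonzero on a dense open subset of $\mathcal H_0$.*

**Proof.** By analyticity and connectedness, it is enough to find one point where it is nonzero. For small $\varepsilon>0$, put $\eta=(1+\varepsilon r)/2$ and $S=(Y-\eta)/\sqrt v$, and let

$$X\mid S\sim\mathrm N(\varepsilon aS,\ 1-\varepsilon^2a^2-\varepsilon bS),\qquad b>0.$$

Then $(a,b,r)$ are local coordinates for the standardized mixtures. The moment generating function is

$$Ee^{sX}=e^{s^2/2}\{1+\varepsilon^2(-abs^3/2+b^2s^4/8)+O(\varepsilon^3)\}.$$

In terms of the Hermite polynomials $\mathrm{He}_j=(-1)^j\phi^{(j)}/\phi$, Taylor expansion correspondingly gives

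$$f_\theta=\phi\,\{1+\varepsilon^2(-ab\,\mathrm{He}_3/2+b^2\mathrm{He}_4/8)\}+O(\varepsilon^3).$$

Likewise,

$$Q_\theta(x)=\varepsilon\{2r+2ax-b(x^2-1)\}+O(\varepsilon^2)=\varepsilon b\{\tau^2-(x-x_0)^2\}+O(\varepsilon^2),$$

where $x_0=a/b$ and $\tau^2=x_0^2+1+2r/b$. We work where $\tau>0$, so that the mixture lies in $\mathcal H_0$ for small $\varepsilon$.

The functions $Q_\theta/\varepsilon$ and $(f_\theta-\phi)/\varepsilon^2$, and the simple roots $d_1,d_2$, extend analytically to $\varepsilon=0$. Hence $\varepsilon^{-3}\omega$ converges locally uniformly, together with its derivatives, to

$$\omega_0=b\{-\tfrac12H_3\,\mathrm d(ab)+\tfrac18H_4\,\mathrm d(b^2)\},$$

where

$$H_j=\int_{-\tau}^{\tau}(\tau^2-w^2)\,\mathrm{He}_j(x_0+w)\,\phi(x_0+w)\,\mathrm dw.$$

Use $(ab,b^2,\tau)$ as coordinates, and note that $x_0$ depends only on the first two. Then $\omega_0\wedge\mathrm d\omega_0\ne0$ wherever $H_4\ne0$ and $\partial(H_3/H_4)/\partial\tau\ne0$.

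As $\tau\to0$,

$$H_j=\tfrac43\tau^3\phi(x_0)\{\mathrm{He}_j(x_0)+\tfrac1{10}\tau^2\mathrm{He}_{j+2}(x_0)+O(\tau^4)\}.$$

At $x_0=1$, the values of $\mathrm{He}_3,\dots,\mathrm{He}_6$ are $-2,-2,6,16$. So $H_3/H_4=1+\tau^2/2+O(\tau^4)$, which is not constant. Choosing a suitable small $\tau$, and then a small $\varepsilon$, gives the required point. □

### 5.2. A lower bound for all criteria

We use two classical theorems.

- *Darboux's theorem:* near a point of a three-dimensional manifold where $\omega\wedge\mathrm d\omega\ne0$, there are coordinates centered at that point in which $\omega=\mathrm dx_3-x_2\,\mathrm dx_1$ (Geiges, 2008, Theorem 2.5.1).
- *Lyapunov's theorem:* the range of a finite nonatomic $\mathbb R^k$-valued measure is convex (Rudin, 1991, Theorem 5.5).

**Proposition 6.** *Let $\mathcal U$ be a nonempty open subset of $\mathcal H$. There are $\varepsilon_0>0$ and finitely many mixtures in $\mathcal U$ such that the following hold for every criterion $F$.*

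(a) *At one of these mixtures, some rule $A$ has $\mathcal E(A)\ge\varepsilon_0$ and $F(A)\ge F(A^*)$.*

(b) *At one of these mixtures, the supremum of $F$ over all rules equals its supremum over the rules with $\mathcal E(A)\ge\varepsilon_0$.*

*In particular, no criterion is Bayes consistent throughout $\mathcal U$.*

**Proof.** After a fixed affine change of $X$, we may assume that $\mathcal U$ meets $\mathcal H_0$. By Lemma 6, there are Darboux coordinates at some point of $\mathcal U\cap\mathcal H_0$. For small $r>0$, the closed curve

$$\theta(s)=(r\cos s,\ -r\sin s,\ -\tfrac14r^2\sin2s)$$

lies in $\mathcal U\cap\mathcal H_0$ and satisfies $\omega(\mathrm d\theta/\mathrm ds)=-r^2/2$.

For given $\theta$, consider the map

$$(c_1,c_2,k)\longmapsto(1-k)\int_{c_1}^{c_2}(1,x,x^2)'f_\theta(x)\,\mathrm dx.\tag{5.2}$$

By Lyapunov's theorem, its value for $c_1<c_2$ and $0<k<1$ equals $\boldsymbol z(A)$ for some rule $A$.

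At $(d_1,d_2,0)$ the value is $\boldsymbol z^*(\theta)$. The first two partial derivatives there are linearly independent and orthogonal to $\boldsymbol q$. The third is $-\boldsymbol z^*$, and $\boldsymbol q'\boldsymbol z^*=E[Q_\theta(X)_+]>0$. So (5.2) has a local inverse, jointly smooth in $(\theta,\boldsymbol z)$. Its $k$-coordinate has gradient $-\boldsymbol q/(\boldsymbol q'\boldsymbol z^*)$ at $\boldsymbol z^*$.

Put $\theta_i=\theta(2\pi i/n)$, with indices modulo $n$, and write $\boldsymbol z_i^*$ and $\boldsymbol q_i$ accordingly. Under $\theta_i$, the $k$-coordinate of $\boldsymbol z_{i+1}^*$ is

$$\frac{\pi r^2}{n\,\boldsymbol q_i'\boldsymbol z_i^*}+O(n^{-2}),$$

uniformly in $i$. Fix $n$ so large that all these numbers lie in $(0,1)$. Then a whole neighborhood of $\boldsymbol z_{i+1}^*$ is attained by rules under $\theta_i$.

Under $\theta_i$, the Bayes rule and its complement respectively maximize and minimize $\boldsymbol q_i'\boldsymbol z(A)$. Their vectors, $\boldsymbol z_i^*$ and $(1,0,1)'-\boldsymbol z_i^*$, are therefore boundary points of the attainable set and differ from $\boldsymbol z_{i+1}^*$. Hence we can choose neighborhoods $V_i$ of $\boldsymbol z_i^*$ such that $V_{i+1}$ is attainable under $\theta_i$ and is disjoint from both $V_i$ and $(1,0,1)'-V_i$.

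The integrand of (2.1) is positive except at two points. So there is an $\varepsilon_0>0$ such that, under each $\theta_i$, the inequality $\mathcal E(A)<\varepsilon_0$ forces $\boldsymbol z(A)$ or $\boldsymbol z(A^c)$ into $V_i$. This $\varepsilon_0$ does not depend on $F$.

It follows that every value of $F$ taken under $\theta_{i+1}$ by a rule with $\mathcal E<\varepsilon_0$ is also taken under $\theta_i$ by a rule with $\mathcal E\ge\varepsilon_0$.

For (a), choose $i$ so that $F(\boldsymbol z_{i+1}^*)$ is the largest of the $n$ Bayes values. For (b), choose $i$ so that the supremum of $F$ over rules with $\mathcal E<\varepsilon_0$ is largest under $\theta_{i+1}$. In each case the assertion holds at $\theta_i$. □

**Remark 3.** The set $\mathcal U$ may consist of well separated mixtures, or of mixtures with variance ratio arbitrarily close to one, although $\varepsilon_0$ depends on $\mathcal U$. As in K-means, the criterion is optimized over all partitions. The proposition does not cover searches restricted to a prescribed family of sets.

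## 6. Discussion and conclusions

For two homoscedastic normal clusters, the asymptotic disadvantage of K-means is not inherent in hard assignment or in the use of the within-cluster scatter. It comes from how that scatter is traded against the cluster sizes. There is essentially one correct trade-off, given by (3.3), and it yields the Bayes rule at every positive separation. For unequal variances the Bayes partitions impose cyclic requirements on a criterion, and no function of the cluster sizes, means and variances can meet them all.

The rate in Proposition 5 is for a fixed mixture in a fixed dimension, and we have not compared its constant with that of the MM method. For $m>1$, the sample iteration is only shown to reach a fixed point. We do not know whether a Bayes consistent criterion exists for three or more homoscedastic clusters.
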